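# Zero Sensitivity Interpolation With One Hidden Layer of tanh or erf Neurons: The Number of Neurons and the Size of the Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network has zero sensitivity on a set of inputs if its derivative vanishes at each of them. We consider one hidden layer of tanh or erf neurons and almost every set of $N$ inputs in $\mathbf R^n$. A nonconstant network with zero sensitivity must have at least $N/3-24n\sqrt N$ neurons. For almost all real labels, interpolation with zero sensitivity takes at least $2N/3-24n\sqrt N$ neurons. Conversely, with a first layer of rank one, $2N/3+3$ neurons suffice on an open set of data, and $N+1$ suffice on all data.

Below the lower bounds, an accurate interpolant can have small sensitivity only if its weights are large. If the first-layer weights and biases are at most $B$ and the second-layer weights at most $e^B$, the sensitivity is at least $e^{-CB}$ for tanh and $e^{-CB^2}$ for erf. Here $C$ depends on the data, the width, and the accuracy. For binary labels, both rates are attained, up to the value of $C$, with at most $N/n+2$ neurons.

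## 1. INTRODUCTION

This paper concerns the cost of making a network with one hidden layer insensitive to noise at its interpolation points. Martin (Reference 1) showed that $N-1$ sigmoidal neurons can interpolate $N$ points with an arbitrarily small derivative at each of them. His first layer has rank one, and the derivative is reduced by sending its weights to infinity. He estimated how large the weights in his construction must be, and he suggested that they should generally be smaller for sigmoids that saturate faster.

Those estimates apply to one construction. It is natural to ask whether another network could avoid large weights, particularly when the input dimension $n$ is large. Without a condition on the derivative, $O(N/n)$ neurons interpolate $N\ge n$ generic points. This is due to Baum for threshold neurons and binary labels (Reference 2). It is proved for ReLU neurons in Reference 3 and for analytic sigmoids in Reference 4. With one input, the number of neurons must be proportional to $N$ (Reference 5).

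We show that, for tanh and erf, the advantage of dimension disappears when the derivative must vanish. If $N/n^2\to\infty$, the least width that gives zero sensitivity on a set of data of positive measure is $(2/3+o(1))N$, and a first layer of rank one attains it. We also determine how fast the weights of a narrow network must grow. For generic inputs, binary labels, and widths between about $N/n$ and about $N/3$, sensitivity $\varepsilon$ requires weights of exact order $\log(1/\varepsilon)$ for tanh and $\sqrt{\log(1/\varepsilon)}$ for erf. In this range, Martin's suggestion therefore holds for the best possible networks built from two of the sigmoids he considered.

The closest lower bounds we know are the laws of robustness (References 6 through 8). They bound the global Lipschitz constant of a network that fits noisy labels. They do not restrict the derivative at the data, which can be tiny while the Lipschitz constant is huge.

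The main difficulty is that the inputs may lie on manifolds of critical points, so that the equations for the derivative are dependent. We describe these manifolds with the help of Ax's theorem on exponentials (References 9 and 10). For tanh we also use complex poles, a device familiar from Fefferman's work on identifiability (Reference 11). The passage from zero sensitivity to small sensitivity uses an inequality of Łojasiewicz type. Related inequalities are due to Tougeron and Loi (References 12 and 13); we prove the form we need.

Section 2 states the results, and Section 3 gives the weight assignments. The number of neurons is bounded in Section 4 and the size of the weights in Section 5. Three lemmas are proved in the Appendix.

## 2. NOTATION AND STATEMENT OF MAIN RESULTS

Throughout, the sigmoid $S$ is either $\tanh t$ or $\operatorname{erf}t=\frac2{\sqrt\pi}\int_0^te^{-s^2}ds$. We put $\kappa=1$ for tanh and $\kappa=2$ for erf. A network with $m$ neurons is a map

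$$F(x)=a_0+\sum_{k=1}^m a_kS(z_k(x)),\qquad z_k(x)=w_k\cdot x+b_k\qquad(x\in\mathbf R^n).\tag{2.1}$$

The data are distinct inputs $X=(x_1,\dots,x_N)$ and labels $y\in\mathbf R^N$, with $N\ge2$. The *error* of $F$ is $\max_i|F(x_i)-y_i|$, and its *sensitivity* is $\max_i\|F'(x_i)\|$. For $B\ge1$, the network has *size at most $B$* if all $b_k$ and all entries of the $w_k$ are at most $B$ in absolute value, and $|a_k|\le e^B$ for $k\ge1$.

Let $Y_m(X)\subset\mathbf R^N$ be the set of label vectors that some network with $m$ neurons, of any size, interpolates with zero error and zero sensitivity.

We need a way to count degrees of freedom. The structure $(\mathbf R,+,\cdot,<,\exp,\operatorname{erf})$ is o-minimal (Reference 14), and *definable* refers to it. For finite real tuples $\xi$ and $\zeta$, let $\operatorname{rk}(\xi/\zeta)$ be the least dimension of a set that contains $\xi$ and is definable with parameters $\zeta$. We write $\operatorname{rk}\xi$ when there are no parameters. The following facts are standard (References 15 and 16).

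- Rank is additive: $\operatorname{rk}(\xi,\zeta/\psi)=\operatorname{rk}(\zeta/\psi)+\operatorname{rk}(\xi/\zeta,\psi)$. Adding parameters does not increase it.
- For fixed $\zeta$, almost every $\xi\in\mathbf R^p$ has $\operatorname{rk}(\xi/\zeta)=p$, since only countably many sets are definable from $\zeta$.
- A definable subset of $\mathbf R^p$ either has an interior point or has a closure of measure zero.

We call $X$ *generic* if $\operatorname{rk}X=nN$. Almost every $X$ is generic. Any $n+1$ or fewer points of a generic $X$ are affinely independent.

**Theorem 2.1. (Neurons Needed for Zero Sensitivity).** Let $X$ be generic.

(a) If $3m+72n\sqrt m<N$, then every network with $m$ neurons and zero sensitivity is constant.

(b) If $3m+72n\sqrt m<2N$, then the closure of $Y_m(X)$ has measure zero.

The two hypotheses hold for $m\le N/3-24n\sqrt N$ and $m\le2N/3-24n\sqrt N$, respectively.

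**Theorem 2.2. (Neurons Sufficient for Zero Sensitivity).** Networks whose vectors $w_k$ are all parallel achieve zero error and zero sensitivity

(a) for all data $(X,y)$, with $N+1$ neurons;

(b) for a nonempty open set of data $(X,y)$, with $2\lceil N/3\rceil+1$ neurons.

These theorems and Fubini's theorem give the following.

**Corollary 2.1.** The least $m$ for which $\{(X,y):y\in Y_m(X)\}$ has positive measure lies between $2N/3-24n\sqrt N$ and $2N/3+3$.

**Theorem 2.3. (Weights Needed for Low Sensitivity).** Let $X$ be generic, and assume one of the two conditions below:

(a) $3m+72n\sqrt m<N$, and $0\le\delta<\frac12(\max_iy_i-\min_iy_i)$;

(b) $3m+72n\sqrt m<2N$, the vector $y$ lies outside the null set $\overline{Y_m(X)}$, and $\delta\ge0$ is small enough.

Then there is a constant $C=C(X,y,m,\delta)$ such that, for all $B\ge1$, every network with $m$ neurons, size at most $B$, and error at most $\delta$ has sensitivity at least $\exp(-CB^\kappa)$.

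**Corollary 2.2. (Order of Growth of the Weights).** Let $X$ be generic, let $y\in\{0,1\}^N$ be nonconstant, and let $0<\delta<\frac12$. Suppose that

$$m\ge N/n+2\qquad\text{and}\qquad3m+72n\sqrt m<N.$$

Let $B(\varepsilon)$ be the infimum of the sizes of networks with $m$ neurons, error at most $\delta$, and sensitivity at most $\varepsilon$. There are positive constants $c$ and $C$, depending on $X,y,m,\delta$, such that

$$c\,(\log1/\varepsilon)^{1/\kappa}\le B(\varepsilon)\le C\,(\log1/\varepsilon)^{1/\kappa}\qquad\text{for all small }\varepsilon>0.$$

Such widths $m$ exist when $n\ge4$ and $N/n$ exceeds an absolute constant. For $m\ge N+1$, by contrast, Theorem 2.2 shows that $B(\varepsilon)$ stays bounded.

**Remark 2.1.** Theorem 2.1 does not follow by comparing the number of equations with the number of weights. Such a comparison would apply to every smooth sigmoid, and Example 5.1 shows that the conclusion is false for some of them. ////

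The mark //// closes proofs, remarks, and examples.

## 3. WEIGHT ASSIGNMENT FOR EXACT INTERPOLATION WITH ZERO SENSITIVITY

In this section we prove Theorem 2.2. Both networks are functions of a single variable $t=v\cdot x$.

### 3.1. ARBITRARY DATA

We use Martin's biases, which assign derivatives approximately and subject to a sign restriction (Reference 1, Theorem 3.3). One further neuron allows us to meet the restriction, and a degree argument makes the assignment exact.

**Proof of Theorem 2.2(a).** Choose $v$ so that the numbers $t_i=v\cdot x_i$ are distinct, and relabel so that they increase. Choose $M>0$ so large that $Y_i=y_i+MS(t_i)$ increases strictly with $i$. Put $Y_0=Y_1-1$ and $d_i=MS'(t_i)>0$.

Let $\phi=(1+S)/2$. For $(a,r)\in(0,\infty)^{2N}$ and large $L$, define

$$G_L(t)=Y_0+\sum_{k=1}^Na_k\,\phi\big(L(t-t_k)+A_k\big),\qquad\text{where }A_k>0\text{ solves }L\phi'(A_k)=r_k.$$

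As $L\to\infty$ we have $A_k\to\infty$ and $A_k=O(\log L)$. Hence the continuous maps $(a,r)\mapsto(G_L(t_i),G_L'(t_i))_i$ converge uniformly on compact sets to

$$(a,r)\mapsto(Y_0+a_1+\dots+a_i,\ a_ir_i)_i.$$

The limit is a local diffeomorphism. It takes the value $(Y_i,d_i)_i$ at $a_i=Y_i-Y_{i-1}$, $r_i=d_i/a_i$. By stability of the Brouwer degree, the same value is attained for large finite $L$. Then $G_L-MS$ has value $y_i$ and derivative zero at each $t_i$. ////

### 3.2. THREE POINTS FOR EVERY TWO NEURONS

**Proof of Theorem 2.2(b).** Points may be discarded, so we assume $N=3q$. We may also assume $n=1$, since the network can ignore the other coordinates. For $1\le k\le2q$, take parameters $a_k>0$, $\xi_k>0$, and $c_k\in\mathbf R$. Put $w_k=1/(a_kS'(\xi_k))$ and

$$F(t)=\frac{R^2S(t/R^2)}{S'(0)}-\sum_{k=1}^{2q}a_k\big[1+S(w_k(t-kR-c_k))\big].$$

As $R\to\infty$, the function $F(kR+s)-kR$ converges to

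$$F_k(s)=s-o_k-a_kS(w_k(s-c_k)),\qquad o_k=a_k+2\sum_{j<k}a_j.$$

The convergence holds in $C^2$ on compact sets, jointly in $s$ and the parameters. The function $F_k$ has two nondegenerate critical points, at which

$$s=c_k\pm a_k\xi_kS'(\xi_k),\qquad s-F_k(s)=o_k\pm a_kS(\xi_k).\tag{3.1}$$

Keep both points when $k$ is even, and only the point with the plus sign when $k$ is odd. This defines a map from the $6q$ parameters to the positions and values of $3q$ critical points.

The analytic function $S(\xi)/(\xi S'(\xi))$ is unbounded on $(0,\infty)$. Choose each $\xi_k$ where its derivative is nonzero. Near this choice the parameters can be recovered smoothly from the positions and values. For even $k$, Equations 3.1 give $c_k$, $o_k$, $a_k\xi_kS'(\xi_k)$, and $a_kS(\xi_k)$, and hence $\xi_k$ and $a_k$. The numbers $o_2,o_4,\dots$ then give $a_1,a_3,\dots$. Finally, for odd $k$, the second equation gives $\xi_k$ and the first gives $c_k$.

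The map therefore has a nonsingular Jacobian. By the implicit function theorem, for large $R$ the network $F$ has corresponding critical points whose positions and values also have a nonsingular Jacobian. They fill an open set. ////

## 4. THE NUMBER OF NEURONS NEEDED FOR ZERO SENSITIVITY

We first show that a manifold of critical points imposes relations on nearly all the neurons. We then count the degrees of freedom that these relations leave.

### 4.1. MANIFOLDS OF CRITICAL POINTS

Let $F$ be given by Equation 2.1 with $a_1,\dots,a_m$ nonzero. Let $Z\subset\mathbf R^n$ be a connected analytic submanifold of codimension $\rho\ge1$ on which $F'=0$. Let $\Lambda$ be the affine hull of $Z$, and put

$$U=\{w\in\mathbf R^n:w\cdot x\text{ is constant on }\Lambda\}.$$

Then $\dim U\le\rho$. We say that neuron $k$ is

- *constant* if $w_k\in U$;
- *paired* if it is not constant and $z_k=\pm z_l$ on $\Lambda$ for some $l\ne k$, called a *partner* of $k$;
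- *lone* otherwise.

**Proposition 4.1.** The images in $\mathbf R^n/U$ of the vectors $w_k$ of the lone neurons span, over $\mathbf Q$, a space of dimension at most $2\rho+2\sqrt{\rho m}$. If $S=\operatorname{erf}$, there are no lone neurons.

Three lemmas are needed. The first is the main step in Ax's theorem; see the proof of Theorem 3 in Reference 9, or Proposition 3.7 in Reference 10. Here $\Omega_{E/\mathbf R}$ denotes the space of Kähler differentials.

**Lemma 4.1. (Ax).** Let $E\supset\mathbf R$ be a field with a set of derivations whose common kernel is $\mathbf R$. Let $t_j\in E$ and $u_j\in E^\times$ satisfy $Du_j=u_jDt_j$ for each of these derivations $D$. If $t_1,\dots,t_s$ are linearly independent over $\mathbf Q$ modulo $\mathbf R$, then the forms $du_j/u_j-dt_j$ are linearly independent over $E$ in $\Omega_{E/\mathbf R}$.

**Lemma 4.2.** Let $f(\zeta)=\sum_{k=1}^ma_k\tanh(\alpha_k\cdot\zeta+\beta_k)$. Assume that the $a_k$ are nonzero, that the $\beta_k$ are real with distinct absolute values, and that the $\alpha_k\in\mathbf Z^s\setminus\{0\}$ span $\mathbf Q^s$. If the critical set of $f$ in $\mathbf C^s$ contains the origin and has dimension at least $s-\rho$ there, where $\rho\ge1$, then $s\le2\rho+2\sqrt{\rho m}$.

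**Lemma 4.3.** Let $E$ be the fraction field of the real analytic functions on $\mathbf R^d$. Let $z_1,\dots,z_m$ be nonconstant real analytic functions with $z_k\ne\pm z_l$ for $k\ne l$. If $\sum_ka_ke^{-z_k^2}dz_k=0$ in $\Omega_{E/\mathbf R}$, with real $a_k$, then all $a_k$ are zero.

Lemmas 4.2 and 4.3 are proved in the Appendix.

**Proof of Proposition 4.1.** If $Z$ is a point, all neurons are constant. Otherwise, replace $Z$ by a chart isomorphic to $\mathbf R^{n-\rho}$. By the identity theorem this does not change $\Lambda$. Let $E$ be the fraction field of the analytic functions on $Z$, with the partial derivatives as derivations. An affine function is constant on $Z$ only if it is constant on $\Lambda$.

Restrict $F$ to $\Lambda$. Absorb the constant neurons into $a_0$, merge partners using the oddness of $S$, and delete terms whose coefficients become zero. The result is

$$F|_\Lambda=\text{constant}+\sum_{k\in J}a_k'S(z_k).$$

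Here $a_k'\ne0$, the $z_k$ are nonconstant and distinct up to sign on $Z$, and $J$ contains every lone neuron. The derivative of $F|_\Lambda$ vanishes on $Z$. Expanding each $dz_k$ in the differentials of affine coordinates on $\Lambda$ therefore gives

$$\sum_{k\in J}a_k'S'(z_k)\,dz_k=0\qquad\text{in }\Omega_{E/\mathbf R}.\tag{4.1}$$

For erf, Lemma 4.3 now shows that $J$ is empty.

Let $S=\tanh$, with $J$ nonempty. Choose $x^*\in Z$ at which the numbers $\beta_k=z_k(x^*)$, $k\in J$, have distinct absolute values. Let $\zeta_1,\dots,\zeta_s$ be a basis of the additive group generated by the functions $z_k-\beta_k$ on $\Lambda$. It suffices to bound $s$. Write $z_k=\alpha_k\cdot\zeta+\beta_k$ with $\alpha_k\in\mathbf Z^s$, and define a function of $s$ independent variables by

$$f(\zeta)=\sum_{k\in J}a_k'\tanh(\alpha_k\cdot\zeta+\beta_k).$$

Both $f$ and its partial derivatives are rational functions of the quantities $v_j=e^{2\zeta_j}$.

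Let $G_j\in E$ be the function $(\partial f/\partial\zeta_j)(\zeta(x))$ on $Z$. Equation 4.1 says that $\sum G_j\,d\zeta_j=0$. Since $f(\zeta(x))$ is constant on $Z$ and rational in $v$, we also have $\sum G_j\,dv_j/v_j=0$. The forms $\eta_j=dv_j/v_j-2d\zeta_j$ are independent by Lemma 4.1. Hence every $G_j$ is zero.

The $\eta_j$ vanish on the partial derivatives of $Z$, whereas the differentials of the $n$ coordinates of $x$ have rank $n-\rho$ on them. Thus $\mathbf R(x,v)$ has transcendence degree at least $s+n-\rho$, and $\mathbf R(v)$ has transcendence degree at least $s-\rho$.

The complex Zariski closure of $v(Z)$ is consequently an irreducible variety of dimension at least $s-\rho$. It contains $v(x^*)=(1,\dots,1)$, and the partial derivatives of $f$ vanish on it near that point. Lemma 4.2 gives the bound on $s$. ////

### 4.2. DEGREES OF FREEDOM

The next theorem treats all kinds of labels at once. The number $h$ measures how many degrees of freedom the labels carry.

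**Theorem 4.1.** Let $X$ be generic, and let $F$ be a nonconstant network with $m$ neurons and zero sensitivity. Put $y_i=F(x_i)$ and $h=\operatorname{rk}(y/X)$. Then

$$N+h\le3m+72n\sqrt m.$$

**Proof.** By merging and deleting neurons, we may assume that $a_k\ne0$, $w_k\ne0$, and $z_k\ne\pm z_l$ for $k\neq l$. Let $\theta$ be the tuple of all weights and biases. Put $K=\lceil n\sqrt m\rceil\le2n\sqrt m$. Since $h\le N$, we may assume that $N>K$.

**Step 1. A lower bound for $\operatorname{rk}\theta$.** The critical set of $F$ is a proper analytic subset of $\mathbf R^n$. It has a locally finite stratification into connected analytic manifolds. Among the strata whose closures contain $x_i$, let $Z_i$ be one of largest dimension, and let $\rho_i\ge1$ be its codimension.

A small box with rational vertices around $x_i$ meets the critical set in a set of dimension $n-\rho_i$ that is definable from $\theta$. Thus $\operatorname{rk}(x_i/\theta)\le n-\rho_i$. The set of critical values is definable from $\theta$ and is null by Sard's theorem, so it is finite. Thus $\operatorname{rk}(y/\theta)=0$. By additivity,

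$$nN+h=\operatorname{rk}(X,y)\le\operatorname{rk}\theta+\sum_i(n-\rho_i).$$

Let $I$ consist of $K$ indices with the smallest $\rho_i$, and put $\rho=\max_{i\in I}\rho_i$. Then

$$(N-K)\rho+h\le\operatorname{rk}\theta.\tag{4.2}$$

For $i\in I$, let $\Lambda_i$ and $U_i$ be associated with $Z_i$ as in Section 4.1. We have $x_i\in\Lambda_i$ and $\dim U_i\le\rho$. Each neuron is constant, paired, or lone *at $i$*.

**Step 2. Ordering the neurons.** Whenever $k$ is paired at $i$, fix a partner $\pi(k,i)$. Call $k$ *often paired* if it is paired at more than $K/2$ indices of $I$. Given an ordering of the neurons, let $p_k$ be the number of indices $i$ at which $k$ is paired and $\pi(k,i)$ precedes $k$. We claim that, for some ordering,

$$\#\{k:\ k\text{ is often paired and }p_k<2n\}\le22\sqrt m.\tag{4.3}$$

Fix an often paired $k$, and let $\mu_l$ be the number of $i$ with $\pi(k,i)=l$. Each such $x_i$ lies in $\{z_k=z_l\}$ or in $\{z_k=-z_l\}$. Each of these sets is empty or a hyperplane, and so contains at most $n$ inputs. Hence $\mu_l\le2n$, while $\sum_l\mu_l>K/2$.

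Order the neurons by independent uniform times in $[0,1]$, and condition on the time $\tau$ of $k$. Since $1-e^{-r}\ge r/2$ on $[0,1]$,

$$\mathbf E\,e^{-p_k/2n}=\int_0^1\prod_l\big[1-\tau(1-e^{-\mu_l/2n})\big]\,d\tau\le\int_0^1e^{-\tau K/8n}\,d\tau\le\frac8{\sqrt m}.$$

By Markov's inequality, $p_k<2n$ has probability at most $8e/\sqrt m<22/\sqrt m$. Summing over $k$ proves the claim. Fix an ordering that satisfies Inequality 4.3.

**Step 3. An upper bound for $\operatorname{rk}\theta$.** Let $W_k$ be the $\mathbf Q$-span of the vectors $w_l$ that precede $w_k$. Let $V_{ik}$ be the $\mathbf R$-span of $W_k\cap U_i$. Call $k$ *cheap* if $w_k\in W_k+V_{ik}$ for some $i\in I$, and *costly* otherwise.

A cheap $w_k$ lies in an affine space of dimension at most $\rho$ that is definable from the preceding vectors. Its rank over them is therefore at most $\rho$. A costly $w_k$ has rank at most $n$.

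For fixed $i\in I$ we make two observations.

(i) At most $\rho$ costly neurons satisfy $w_k\in W_k+U_i$. Indeed, write $w_k=g+u$ with $g\in W_k$ and $u\in U_i$. Then $u\notin V_{ik}$, but $u\in W_k+\mathbf Qw_k$. So the increasing chain of subspaces $V_{ik}\subset U_i$ grows when $w_k$ is adjoined. This case includes every costly neuron that is constant at $i$, or whose partner at $i$ precedes it.

(ii) At most $2\rho+2\sqrt{\rho m}$ neurons are lone at $i$ and satisfy $w_k\notin W_k+U_i$. Their images in $\mathbf R^n/U_i$ are independent over $\mathbf Q$, so Proposition 4.1 applies.

Thus at each $i$, at most $3\rho+2\sqrt{\rho m}$ costly neurons are not paired. A neuron that is not often paired fails to be paired at $K/2$ or more indices. By double counting, at most $6\rho+4\sqrt{\rho m}$ costly neurons are not often paired.

By (i), the sum of $p_k$ over the costly neurons is at most $K\rho$. So at most $K\rho/2n\le\rho\sqrt m$ of them have $p_k\ge2n$. The remaining costly neurons are counted by Inequality 4.3. In all there are at most $33\rho\sqrt m$ costly neurons.

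Including the $2m+1$ numbers $a_k$ and $b_k$, we obtain

$$\operatorname{rk}\theta\le(\rho+2)m+1+33\rho n\sqrt m.\tag{4.4}$$

**Step 4. Conclusion.** Inequalities 4.2 and 4.4 give $N\rho+h\le(\rho+2)m+36\rho n\sqrt m$. Since $(\rho-1)(N-h)\ge0$,

$$N+h\le\frac{2(N\rho+h)}{\rho+1}\le\frac{2(\rho+2)}{\rho+1}\,m+72n\sqrt m\le3m+72n\sqrt m.$$

////

**Proof of Theorem 2.1.** Part (a) follows from Theorem 4.1 because $h\ge0$. For part (b), note that $Y_m(X)$ is definable. If it had an interior point, it would contain a nonconstant $y$ with $\operatorname{rk}(y/X)=N$, contrary to Theorem 4.1. Its closure is therefore null. ////

## 5. APPROXIMATE INTERPOLATION AND THE SIZE OF THE WEIGHTS

We now show that a network whose sensitivity is very small for its size is close to a network with zero sensitivity. In this section $|\cdot|$ is the maximum norm, and $e^t$ is taken componentwise.

**Lemma 5.1.** Let $P$ be a real polynomial map on $\mathbf R^p\times\mathbf R^q\times\mathbf R^q$, and let $\Sigma=\{(\xi,t):P(\xi,t,e^t)=0\}$. For every $A>0$ there is a constant $C$ such that, for all $T\ge1$, the conditions

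$$|\xi|\le e^T,\qquad|t|\le T,\qquad|P(\xi,t,e^t)|<e^{-CT}$$

imply that some point of $\Sigma$ is at distance less than $e^{-AT}$ from $(\xi,t)$.

The Appendix contains the proof.

**Proof of Theorem 2.3.** Let $\Delta$ be the distance from $y$ to $Y_m(X)$. In case (a), Theorem 2.1 shows that $Y_m(X)$ consists of constant vectors, so $\Delta=\frac12(\max y_i-\min y_i)$. In case (b), $\Delta>0$. We prove the assertion for every $\delta<\Delta$. The constants $C_1,C_2,C_3$ below depend only on $X$ and $m$.

Let $\xi$ list the $a_k,w_k,b_k$ for $k\ge1$. Introduce variables $t_{ik}$ and $u_{ik}=e^{t_{ik}}$. For tanh, let the components of $P$ be

$$t_{ik}-2z_k(x_i)\qquad\text{and}\qquad\sum_ka_ku_{ik}w_k\prod_{l\ne k}(1+u_{il})^2.$$

For erf, let them be

$$t_{ik}+z_k(x_i)^2\qquad\text{and}\qquad\sum_ka_ku_{ik}w_k.$$

In both cases the points of $\Sigma$ describe networks with zero sensitivity.

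Let $F$ have size at most $B$, error at most $\delta$, and sensitivity $\varepsilon$. Choose $t$ so that the first group of components vanishes. For a suitable $C_1\ge1$ and $T=C_1B^\kappa$, we have $|\xi|\le e^T$, $|t|\le T$, and $|P|\le e^{C_2T}\varepsilon$.

For $A\ge1$, changing $\xi$ by at most $e^{-AT}$ changes each $F(x_i)$ by at most $C_3e^{B-AT}\le C_3e^{1-A}$. Choose $A$ so that this is less than $\Delta-\delta$, and take $C$ from Lemma 5.1. If $\varepsilon<e^{-(C+C_2)T}$, the lemma would give a network with zero sensitivity and error less than $\Delta$. This is impossible, so $\varepsilon\ge\exp(-(C+C_2)C_1B^\kappa)$. ////

**Proof of Corollary 2.2.** The lower bound is Theorem 2.3(a). For the upper bound we use Baum's slabs (Reference 2).

After exchanging the labels if necessary, at most $N/2$ inputs have label 1. Divide them into at most $N/2n+1$ groups of at most $n$ points. Each group lies on a hyperplane $\{\lambda_j=0\}$ that contains no other input. Scale the affine functions $\lambda_j$ so that their coefficients are at most $\frac12$ in absolute value. Choose $0<\gamma\le\frac12$ so that every nonzero $|\lambda_j(x_i)|$ is at least $2\gamma$. The network

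$$F_B(x)=\frac12\sum_j\big[S(B(\lambda_j(x)+\gamma))-S(B(\lambda_j(x)-\gamma))\big]\tag{5.1}$$

has at most $N/n+2$ neurons and size at most $B$. At every input, every argument of $S$ has absolute value at least $\gamma B$. Hence, for some $c>0$, both the error and the sensitivity are at most $\exp(-cB^\kappa)$ when $B$ is large. ////

**Example 5.1.** In Equation 5.1, replace $S$ by a smooth nondecreasing odd function that equals 1 on $[1,\infty)$. For $B>1/\gamma$, the network interpolates the binary labels exactly, with zero sensitivity and at most $N/n+2$ neurons. Thus Theorem 2.1(a) fails for this sigmoid. ////

**Remark 5.1.** The lower bounds apply to networks with several outputs, since each output is a network of the form given in Equation 2.1. Several questions remain. Our proofs do not cover the inverse tangent, which is Martin's third example. They give no explicit value for the constant in Theorem 2.3. For $N\gg n^2$, the constant $2/3$ is sharp for sets of data of positive measure, but the width that suffices for almost all data is located only between $(2/3-o(1))N$ and $N+1$. ////

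## APPENDIX

**Proof of Lemma 4.2.** Let $M\le m$ be the number of distinct lines spanned by the $\alpha_k$. We prove by induction on $s$ that

$$M\ge\varphi(s)\equiv\sum_{r\ge1}\max(s-2\rho r,0).\tag{A-1}$$

This suffices, because $\varphi(s)\ge(s-2\rho)^2/4\rho$ for $s\ge2\rho$. There is nothing to prove if $s\le2\rho$, so let $s>2\rho$. The plan is to find a subspace of dimension at most $2\rho$ modulo which many of the lines coincide.

*Poles.* Let $\gamma_1,\dots,\gamma_M$ be primitive integer vectors on these lines. Grouping terms gives $f=\sum_jf_j(\gamma_j\cdot\zeta)$. After changes of sign, each $f_j(\xi)$ is a nonempty sum of terms $a_k\tanh(q_k\xi+\beta_k)$ with positive integers $q_k$ and distinct real $\beta_k$. If $q_k$ is largest, then $(i\pi/2-\beta_k)/q_k$ is a pole of the $k$th term and of no other. Hence $f_j'(\xi)=g_j(e^{2\xi})$, where $g_j$ is rational, vanishes at $0$ and $\infty$, and has a pole in $\mathbf C^\times$.

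Use the coordinates $v=e^{2\zeta}$ on $(\mathbf C^\times)^s$, and let $t_j$ be the monomial $v^{\gamma_j}$. By hypothesis, there is an irreducible variety through $(1,\dots,1)$, of dimension $d\ge s-\rho$, on which

$$\sum_jg_j(t_j)\,\gamma_j=0.\tag{A-2}$$

The map $(t_1,\dots,t_M)$ has finite fibers. So the closure $\overline Y$ of the image of this variety in $(\mathbf P^1)^M$ is irreducible of dimension $d$.

*Subvarieties of $\overline Y$.* Let $V\subset\overline Y$ be a closed irreducible subvariety. Let $A(V)$ be the set of $j$ for which $t_j$ is nonconstant on $V$. Let $P(V)$ be the set of $j$ for which $t_j$ is a constant in $\mathbf C^\times$. Every other $t_j$ is identically $0$ or $\infty$ on $V$. Let $U(V)$ be the $\mathbf Q$-span of the $\gamma_j$ with $j\in P(V)$.

An integer relation among the $\gamma_j$, $j\in A(V)\cup P(V)$, gives a monomial relation among the corresponding $t_j$, which holds on $V$ by continuity. Therefore coordinates $t_j$ that are algebraically independent on $V$ have vectors $\gamma_j$ that are linearly independent modulo $U(V)$. In particular, $\gamma_j\notin U(V)$ for $j\in A(V)$. Moreover, $A(V)$ contains $\dim V$ indices whose vectors are independent modulo $U(V)$. Thus

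$$\dim V+\dim U(V)\le s.\tag{A-3}$$

Reduce Equation A-2 modulo $U(V)\otimes\mathbf C$. The terms indexed by $P(V)$ disappear. The other terms are regular near a general point of $V$, and those with $t_j\equiv0$ or $\infty$ vanish on $V$. Hence

$$\sum_{j\in A(V)}g_j(t_j)\,\gamma_j\equiv0\pmod{U(V)\otimes\mathbf C}\qquad\text{on }V.\tag{A-4}$$

*Coincidence of lines.* Choose $V$ of least dimension subject to

$$\dim U(V)\ge2(d-\dim V).\tag{A-5}$$

The variety $\overline Y$ satisfies this condition, so $V$ exists. Write $U=U(V)$. Inequalities A-3 and A-5 give $\dim V\ge2d-s\ge s-2\rho$ and $\dim U\le2\rho$.

We claim that for each $j\in A(V)$ there is another $l\in A(V)$ such that $\gamma_l$ is parallel to $\gamma_j$ modulo $U$. Let $\tau$ be a pole of $g_j$. Since $V$ is complete, the nonconstant map $t_j:V\to\mathbf P^1$ is onto. Let $V'$ be a component of the fiber over $\tau$; it has dimension $\dim V-1$.

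The $j$th term of Equation A-4 is unbounded near a general point of $V'$, so some other term is also unbounded there. Thus, for some $l\ne j$ in $A(V)$, the coordinate $t_l$ equals a pole of $g_l$ identically on $V'$. It follows that $P(V')\supset P(V)\cup\{j,l\}$. If $\gamma_j$ and $\gamma_l$ were not parallel modulo $U$, we would have $\dim U(V')\ge\dim U+2$. Then $V'$ would satisfy Inequality A-5, contrary to the choice of $V$. This proves the claim.

Consequently, at least $\dim V$ distinct lines of $\mathbf Q^s/U$ are each spanned by the images of two or more of the $\gamma_j$. The number $M'$ of lines spanned by the nonzero images therefore satisfies

$$M'\le M-(s-2\rho).$$

In particular, $U\ne0$.

*Induction.* Restrict $f$ to $U^\perp$, using a basis of $U^\perp\cap\mathbf Z^s$ for coordinates, and discard the terms that become constant. The number of variables is $s'=s-\dim U$, with $s-2\rho\le s'<s$. The remaining $a_k$ and $\beta_k$ are unchanged, and the new integer vectors span $\mathbf Q^{s'}$ and determine $M'$ lines.

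Imposing $\dim U$ linear equations lowers the local dimension of a complex analytic set by at most $\dim U$. So the critical set of the restriction has dimension at least $s'-\rho$ at the origin. The induction hypothesis gives

$$M\ge s-2\rho+\varphi(s')\ge s-2\rho+\varphi(s-2\rho)=\varphi(s).$$

////

**Proof of Lemma 4.3.** By symmetry it suffices to prove that $a_1=0$. We work in the exterior algebra of $\Omega_{E/\mathbf R}$. Put $u_k=e^{-z_k^2}$ and $\eta_k=du_k/u_k+d(z_k^2)$. These forms are closed.

Choose a maximal family of the $z_k^2$ that is independent over $\mathbf Q$ modulo $\mathbf R$, and call the corresponding forms $\eta^1,\dots,\eta^s$. They are independent by Lemma 4.1. Let $H$ be their span over $E$. We have $\eta_k=\sum_j\alpha_{kj}\eta^j$ with nonzero vectors $\alpha_k\in\mathbf Q^s$. Moreover, $\alpha_k=\alpha_l$ exactly when $z_k^2-z_l^2$ is constant.

We use two facts. First, if $\sum_j\eta^j\wedge\beta_j=0$, then every $\beta_j$ lies in $H$; this is Cartan's lemma. Second, if $dh\in H$, then $h\in\mathbf R$, because the forms in $H$ vanish on all partial derivatives.

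*Separation of terms.* For $c\in\mathbf R^m$, put $\omega_c=\sum_kc_ku_k\,dz_k$ and $c^{(j)}=(\alpha_{kj}c_k)_k$. Then

$$d\omega_c=\sum_j\eta^j\wedge\omega_{c^{(j)}}.$$

Let $\mathcal A$ be the real vector space of those $c$ for which $\omega_c\in dE+H$. It contains $a=(a_1,\dots,a_m)$. If $\omega_c=dg+\sum_jg_j\eta^j$, then differentiation gives

$$\sum_j\eta^j\wedge(\omega_{c^{(j)}}+dg_j)=0,$$

so every $c^{(j)}$ lies in $\mathcal A$. Hence $(Q(\alpha_k)a_k)_k\in\mathcal A$ for every real polynomial $Q$. Take $Q$ equal to 1 at $\alpha_1$ and to 0 at every $\alpha_k\neq\alpha_1$. With $J=\{k:\alpha_k=\alpha_1\}$, we conclude that

$$\omega\equiv\sum_{k\in J}a_ku_k\,dz_k\in dg+H\qquad\text{for some }g\in E.$$

*Reduction to one variable.* Write $t=z_1^2$, $u=u_1$, and $\eta=\eta_1$. For $k\in J$ we have $z_k^2=t+e_k$ with $e_k\in\mathbf R$, and $e_k\ne0$ unless $k=1$. Thus

$$\omega=ur\,dt,\qquad r=\sum_{k\in J}\frac{a_k\exp(-e_k)}{2z_k},\qquad d\omega=\eta\wedge\omega.$$

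The form $\chi=\omega-dg+g\eta$ lies in $H$ and satisfies $d\chi=\eta\wedge\chi$. Writing $\chi=\sum_jh_j\eta^j$, we get $\sum_j(dh_j-h_j\eta)\wedge\eta^j=0$. Hence $dh_j\in H$, and all $h_j$ are real.

It follows that $\eta\wedge\chi=d\chi=0$, so $\chi$ is a real multiple of $\eta$. After subtracting a constant from $g$, we have $\chi=0$. The element $p=g/u$ then satisfies

$$dp=(p+r)\,dt.$$

Therefore $p$ is algebraic over $\mathbf R(t)$, and $p'=p+r$, where the prime denotes $d/dt$.

*Conclusion.* The last step is Liouville's classical argument for the error function. Let $q\in\mathbf R(t)$ be the normalized trace of $p/z_1$. The trace commutes with $d/dt$. For $k\in J\setminus\{1\}$, the trace of $1/(z_1z_k)$ is zero, since $t(t+e_k)$ is not a square in $\mathbf R(t)$. Taking traces in $(p/z_1)'=(p+r)/z_1-p/(2tz_1)$ gives

$$2t\,q'+(1-2t)\,q=a_1.$$

A nonzero complex pole of $q$ would produce a pole on the left. So would a pole of order $\nu$ at zero, since its leading coefficient is multiplied by $1-2\nu\ne0$. If $q$ were a nonzero polynomial, the left side would have positive degree. Hence $q=0$ and $a_1=0$. ////

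**Proof of Lemma 5.1.** In this proof, definable sets may involve arbitrary real parameters. Consider germs at $+\infty$ of definable functions of $T$. Each such germ is eventually differentiable and of constant sign. Call a germ *moderate* if it is eventually bounded in absolute value by $e^{CT}$ for some $C$. Call it *negligible* if it is eventually bounded in absolute value by $e^{-CT}$ for every $C$.

A germ that is not negligible has a moderate reciprocal. The moderate germs modulo the negligible ones therefore form a field $E$. Since derivatives have eventually constant sign, integration shows that differentiation preserves both classes. If $f'$ is negligible, then $f$ differs from a real constant by a negligible germ. So $d/dT$ induces a derivation of $E$ with kernel $\mathbf R$.

Let $K_T$ be the set of $(\xi,t)$ with $|\xi|\le e^T$ and $|t|\le T$ whose distance from $\Sigma$ is at least $e^{-AT}$. (The distance from the empty set is infinite.) These compact sets increase with $T$, and we may assume that they are eventually nonempty. The minimum $\mu(T)$ of $|P(\xi,t,e^t)|$ on $K_T$ is positive, nonincreasing, and definable. It suffices to show that $\mu$ is not negligible.

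Suppose that it is. Choose a definable curve of minimizers, and write $\gamma(T)=(\xi,t,u)$ with $u=e^t$. Its coordinates are moderate; let $\bar\gamma$ be its image in $E^{p+2q}$. The real polynomials that vanish at $\bar\gamma$ form a prime ideal $\mathcal I$, which contains the components of $P$.

Let $r$ be the height of $\mathcal I$. The localization of the polynomial ring at $\mathcal I$ is regular. Hence there are $Q_1,\dots,Q_r\in\mathcal I$ and a polynomial $H\notin\mathcal I$ such that

$$H\cdot\mathcal I\subset(Q_1,\dots,Q_r).\tag{A-6}$$

The gradients of the $Q_i$ at $\bar\gamma$ form a basis for the linear relations among the differentials of the coordinates of $\bar\gamma$ in $\Omega_{E/\mathbf R}$.

Relabel so that $\bar t_1,\dots,\bar t_s$ is a maximal subfamily of the $\bar t_k$ that is independent over $\mathbf Q$ modulo $\mathbf R$. Consider the map

$$\Phi=(Q_1,\dots,Q_r,\ \log u_1-t_1,\dots,\log u_s-t_s),$$

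in which $\xi$, $t$, and $u$ are independent variables. By Lemma 4.1, its Jacobian at $\bar\gamma$ has rank $r+s$. Thus some maximal minor of the Jacobian has a moderate reciprocal along $\gamma$.

The vector $\Phi(\gamma(T))$ is negligible. On the ball of radius $e^{-T}/2$ about $\gamma(T)$, every $u_k$ is at least $e^{-T}/2$, so the first and second derivatives of $\Phi$ have moderate bounds there. The Newton-Kantorovich theorem, applied in the variables of the chosen minor, gives for large $T$ a zero $\gamma^*(T)=(\xi^*,t^*,u^*)$ of $\Phi$ with

$$|\gamma^*(T)-\gamma(T)|=O(e^{-CT})\qquad\text{for every }C.\tag{A-7}$$

Since $H(\gamma)$ is not negligible, $H(\gamma^*)\ne0$ for large $T$. By Inclusion A-6, all of $\mathcal I$ vanishes at $\gamma^*$. In particular, $P(\gamma^*)=0$.

By construction, $u_j^*=e^{t_j^*}$ for $j\le s$. For $k>s$, there are integers $\nu>0$ and $\nu_j$ and a real number $c$ such that the germs

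$$\nu t_k-\sum_{j\le s}\nu_jt_j-c\qquad\text{and}\qquad u_k^{\nu}\prod_{j\le s}u_j^{-\nu_j}-e^c$$

are negligible along $\gamma$. After denominators are cleared, both expressions belong to $\mathcal I$, so both vanish at $\gamma^*$. As $u_k^*>0$, it follows that $u_k^*=e^{t_k^*}$.

Thus $(\xi^*,t^*)\in\Sigma$. Estimate A-7 now contradicts the definition of $K_T$. ////
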